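# Backward Kolmogorov Transport: Global Error Bounds and Wasserstein Rates Below Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Kolmogorov transport (BKT), introduced by Xu and Ishikawa, samples the invariant law of a reversible diffusion by moving $M$ particles with a velocity built from $r$ eigenpairs of the generator. Their 2-Wasserstein error bound is local and contains an exponential stability factor. It requires a velocity independent of the particles, and it is never smaller than the error of an independent sample. We first prove a global bound with no stability factor. It holds for estimated eigenpairs, for expansions that change sign, and for coefficients computed from the transported particles. We then show that, with these coefficients, the sampling term itself improves. For smooth data on the torus and $r\lesssim M/\log M$, the sampling error has the exact order $(M^{-1}\sum_{r<k\le M}\lambda_k^{-1})^{1/2}$, where $r=0$ would give the order of an independent sample. With more modes and a delayed start, BKT attains $M^{-1/d}$ in every dimension, which is optimal among all sets of $M$ points. In the sliced 1-Wasserstein distance, BKT beats $M^{-1/2}$ by a power of $M$ in every dimension.

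## 1 Introduction

Suppose that the leading eigenpairs of a reversible diffusion have been estimated from trajectories, and that new samples of its invariant law $\pi$ are wanted. Xu and Ishikawa (2026), cited below as XI, expand the density of a source law relative to $\pi$ in these eigenpairs. They let each coefficient decay at its own rate and move the particles down the logarithmic gradient of the result. This is a data-driven form of the heat-flow maps of Gastner and Newman (2004) and Kim and Milman (2012).

The main theorem of XI (Theorem 4.4, "Error bound for BKT") states that the empirical measure $\hat\mu_T$ of the particles satisfies
$$\mathbb E\,W_2(\hat\mu_T,\pi)\le W_2(\mu_T,\pi)+S_M(\pi)+C_T. \tag{1}$$
Here $\mu_T$ is the law of the diffusion at time $T$, and $S_M(\pi)$ is the mean error of $M$ independent samples of $\pi$. The term $C_T$ depends on a validity region, on which the expansion must be pointwise accurate. It contains the probability of leaving this region and a Grönwall factor $e^{\hat\Lambda}$.

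Bound (1) excludes the algorithm used in the experiments of XI, whose coefficients come from the particles being moved. In that case XI observe errors below those of independent samples. They explain this by a central limit theorem for a fixed test function and fixed rank, and they leave open a non-asymptotic version in the Wasserstein distance. Their extension of (1) to this case (XI, Corollary C.1) only adds terms to its right side.

Exponential stability factors are common in Wasserstein estimates for deterministic samplers (Benton et al., 2024; Cont, 2026). In total variation they can be avoided by controlling derivatives of the velocity error (Huang et al., 2025). XI (Corollary 4.2) avoid them for a single particle, provided that the safeguards of the algorithm act nowhere.

Several other constructions improve on independent points. These include growing families of control variates (Portier and Segers, 2019), a step of Coulomb repulsion (Hawat et al., 2023), resampling in fair partitions (Klatt et al., 2025; Lotz and Klatt, 2026), and stationary points of kernel discrepancies (Chen et al., 2025). They do not concern the BKT flow, for which we know of no earlier rate below $S_M(\pi)$.

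We give three improvements of (1). First, we prove a bound that needs no validity region and no stability factor, and that covers same-sample coefficients (Theorem 4.1). In the Ornstein-Uhlenbeck example of XI it gives strictly better exponents (Corollary 4.3). Second, we answer the open question on the torus with matching upper and lower bounds in $W_2$ (Theorem 4.4). We also show that a delayed start replaces $S_M(\pi)$ by the optimal quantization rate (Theorem 4.5). Third, although no point set can improve the order of $S_M(\pi)$ when $d\ge3$, we obtain a polynomial gain in every dimension in negative Sobolev norms and in a sliced distance (Theorem 4.6, Corollary 4.7).

The first result holds on $\mathbb R^d$ and on the torus, for general estimated eigenpairs. The second and third assume a torus, a smooth positive source and exact eigenpairs, and Remark 4.8 treats perturbed eigenpairs. Like (1), all results concern the flow in continuous time.

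## 2 Setting and notation

The state space $\mathcal X$ is $\mathbb R^d$ or the torus $\mathbb T^d$ of $d$ angles. Let $\pi\propto e^{-V}dx$ with $V\in C^2$, let $L=-\Delta+\nabla V\cdot\nabla$, and let $P_t=e^{-tL}$. We assume that $L$ has discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$, with eigenfunctions $\varphi_k$ orthonormal in $L^2(\pi)$. The norm of $L^2(\pi)$ is $\|\cdot\|$, and $\Pi_r$ is the projection onto $\varphi_0,\dots,\varphi_r$.

The source is $\mu_0=\rho_0\pi$ with $\rho_0\in L^2(\pi)$. We put
$$\rho_t=P_t\rho_0,\qquad c_k=\int\varphi_k\,d\mu_0,\qquad \tau_r=\|(I-\Pi_r)\rho_0\|.$$
The points $x_1,\dots,x_M$ are i.i.d. with law $\mu_0$, and $\nu_0$ is their empirical measure. The domain $B$ is a compact convex set with nonempty interior in $\mathbb R^d$, or the whole torus.

**Notation.** We write $\Phi\#\mu$ for an image measure and $\operatorname{div}_\pi F=\operatorname{div}F-\nabla V\cdot F$. For finite nonnegative measures with densities $w,b$ relative to a measure $\sigma$, the Le Cam distance is given by
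$$\mathsf d(w\sigma,b\sigma)^2=\int\mathsf f(w,b)\,d\sigma,\qquad \mathsf f(w,b)=\frac{(w-b)^2}{w+b},\qquad \mathsf f(0,0)=0.$$

## 3 The transport and its threshold

We recall the algorithm of XI. The eigenpairs $(\hat\lambda_k,\hat\varphi_k)_{1\le k\le r}$ come from data independent of the $x_j$, and we condition on these data. We assume $\hat\lambda_k>0$, $\hat\varphi_k\in C^2\cap L^2(\pi)$ and $|\nabla\hat\varphi_k|\in L^1(\pi)$. For a threshold $\varepsilon_0\in(0,1]$ and a speed limit $v_{\max}\in(0,\infty]$, set
$$\hat\rho_t=1+\sum_{k=1}^re^{-\hat\lambda_kt}\hat c_k\hat\varphi_k,\qquad m_t=\max\{\hat\rho_t,\varepsilon_0\},\qquad u_t=-\frac{\nabla\hat\rho_t}{m_t},\qquad \hat v_t=u_t\min\Big\{1,\frac{v_{\max}}{|u_t|}\Big\}.$$
Let $\hat\Phi$ be the time-$T$ flow of $\hat v$, reflected at $\partial B$. A point outside $B$ is started from a fixed point of $B$. The output $\hat\mu_T$ is the empirical measure of the points $X^j_T=\hat\Phi(x_j)$. The residual of the expansion is
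$$R_t=(\partial_t+L)\hat\rho_t=\sum_{k=1}^re^{-\hat\lambda_kt}\hat c_k(L-\hat\lambda_k)\hat\varphi_k.$$

**Coefficient regimes.** The coefficient $\hat c_k$ is the average of $\hat\varphi_k$ over $\mu_0$ in regime (P), over an independent sample in regime (I), and over $\nu_0$ in regime (S).

XI treat the threshold as a flux, which they multiply by a Lipschitz constant of the flow. Our starting point is that the thresholded field is again a logarithmic gradient. Define the convex $C^{1,1}$ function
$$\beta(z)=z\quad(z\ge\varepsilon_0),\qquad\beta(z)=\varepsilon_0e^{z/\varepsilon_0-1}\quad(z\le\varepsilon_0),$$
and put
$$q_t=\beta(\hat\rho_t),\qquad \mathcal N=\int(\varepsilon_0-\hat\rho_0)_+\,d\pi+\int_0^T\!\!\int_{\{\hat\rho_t<\varepsilon_0\}}|R_t|\,d\pi\,dt.$$

**Lemma 3.1 (The threshold only removes mass).** We have $u_t=-\nabla\log q_t$. Almost everywhere,
$$\partial_tq+\operatorname{div}_\pi(qu)=\frac{qR}{m}-\ell,\qquad\text{where }\ell\ge0\text{ and }\int_0^T\!\!\int\ell\,d\pi\,dt\le\mathcal N.$$

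This is a form of Kato's inequality. Unlike a flux, a loss of mass is not amplified when it is transported.

## 4 Error analysis

### 4.1 A global bound

A *cutoff* is a Lipschitz function $\chi:[0,T]\times\mathcal X\to[0,1]$ that vanishes outside the interior of $B$ and wherever $|u_t|>v_{\max}$. Fix any cutoff, depending measurably on the coefficients, and set
$$\Gamma=\int\big[(1-\chi_0)q_0+(1-\chi_T)q_T\big]d\pi+\int_0^T\!\!\int|\partial_t\chi+u\cdot\nabla\chi|\,q\,d\pi\,dt.$$
On the torus with an inactive speed limit, $\chi=1$ gives $\Gamma=0$. Define
$$\mathcal E=\underbrace{\|\hat\rho_T-1\|}_{\text{finite time}}+\underbrace{\int_0^T\Big(\int_B\frac{R_t^2}{2m_t}\,d\pi\Big)^{1/2}dt}_{\text{eigenpairs}}+\underbrace{\big[\mathsf d(\mu_0,\hat\rho_0^+\pi)^2+4\mathcal N+3\Gamma\big]^{1/2}}_{\text{source and safeguards}}$$
and
$$K=4\lambda_1^{-1/2}+\sup_{x\in B}\Big(\int|x-y|^2d\pi(y)\Big)^{1/2}.$$

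In regime (S) we use one more assumption.

**(N)** The $\hat\varphi_k$ lie in $L^2(\mu_0)$. On some open ball, $\rho_0$ has a positive lower bound and $1,\hat\varphi_1,\dots,\hat\varphi_r$ are linearly independent.

For analytic dictionaries, such as Gaussian, polynomial and Fourier ones, independence on a ball is the same as independence on $\mathcal X$.

**Theorem 4.1 (Global error bound).** Consider any of the three regimes, and assume (N) in regime (S). The particles can be coupled with i.i.d. points $Z_1,\dots,Z_M$ of law $\pi$ so that
$$\big|\mathbb E\,W_2(\hat\mu_T,\pi)-S_M(\pi)\big|\le\Big(\frac1M\sum_{j}\mathbb E|X_T^j-Z_j|^2\Big)^{1/2}\le K\Big[(\mathbb E\,\mathcal E^2)^{1/2}+\Big(\frac{\mathcal I_M}M\Big)^{1/2}\Big]. \tag{2}$$
In regimes (P) and (I), $\mathcal I_M=0$. In regime (S), $\mathcal I_M\le r\log M+C_0$, where $C_0$ depends only on $\mu_0$ and the functions $\hat\varphi_k$.

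Every term of $\mathcal E$ is an integral that involves neither the exact nor the approximate flow. The pointwise eigenfunction bounds and the one-sided Lipschitz condition of XI, their assumptions (A3) and (A4), are not used. The constant $C_0$ does not depend on $T$, the eigenvalues or the safeguards.

The eigenpair term is at most
$$(2\inf m)^{-1/2}\sum_{k=1}^r|\hat c_k|\,\|(L-\hat\lambda_k)\hat\varphi_k\|/\hat\lambda_k,$$
with the infimum over $[0,T]\times B$. It is thus linear in an $L^2$ residual. The corresponding term of (1) is an energy-norm error multiplied by the exponential of a uniform Hessian bound. Neither of these two terms dominates the other in all cases.

**Corollary 4.2 (Exact eigenpairs).** Let $\mathcal X=\mathbb R^d$ and $B'=\{x:\operatorname{dist}(x,B^c)<1\}$. Suppose that the eigenpairs are exact and that the speed limit is inactive on $B$. In regime (P),
$$\mathcal E\le e^{-\lambda_1T}\|\rho_0-1\|+\Big[4\tau_r+4\varepsilon_0+3\big(4+\lambda_1^{-1/2}\big)\|\rho_0\|\,\pi(B')^{1/2}\Big]^{1/2}.$$

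BKT is therefore consistent for every square-integrable source ratio, including discontinuous ones, and the approximation error is uniform in $T$.

**Corollary 4.3 (Ornstein-Uhlenbeck target).** In Corollary 4.2, take $\pi=N(0,1)$, a Gaussian source of variance $1-\kappa\in(0,1)$, and $B=[-b,b]$ with $b\ge2$. For $0<\gamma<1/(2+2\kappa)$ and $0<\gamma'<1/(2\kappa)$,
$$\mathbb E\,W_2(\hat\mu_T,\pi)\le S_M(\pi)+Cb\big(e^{-T}+\kappa^{\gamma r}+\varepsilon_0^{\gamma'}+e^{-(b-1)^2/4}\big),$$
where $C$ depends only on $\mu_0,\gamma,\gamma'$.

From (1), XI (Theorem D.2) obtain the threshold exponent $1/(1+\kappa)$ and, for the best threshold, the rank exponent $1/(3+\kappa)$. Their result allows a fixed speed limit, and its constants depend on $T$. Corollary 4.3 improves both exponents for every $\kappa\in(0,1)$.

### 4.2 Same-sample coefficients in the Wasserstein distance

Since (2) is two-sided, an accurate field in regimes (P) and (I) cannot do better than $S_M(\pi)$. We now show that regime (S) can. The rest of Section 4 uses the following assumption.

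**(T)** We have $\mathcal X=\mathbb T^d$, $V,\rho_0\in C^\infty$ and $a:=\min\rho_0>0$. The eigenpairs are exact and the regime is (S).

The uniform source is an example. Constants $c,C$ depend only on $d,V,\rho_0$, and on the Sobolev order when there is one. We call the parameters *admissible* if $M\ge3$ and
$$r_0\le r\le c_0M/\log M,\qquad\varepsilon_0\le a/2,\qquad v_{\max}\ge C_1r^{1/d},$$
where $r_0,c_0,C_1$ are the constants of Lemma C.1. Put $\mathcal B=e^{-\lambda_1T}+\tau_r$. Under (T), $\tau_r$ decays faster than any power of $r$.

**Theorem 4.4 (Exact order).** Assume (T). For admissible parameters and every $T>0$,
$$c\,\omega_{M,r}-C\mathcal B\le\mathbb E\,W_2(\hat\mu_T,\pi)\le C(\omega_{M,r}+\mathcal B),\qquad\omega_{M,r}^2=\frac1M\sum_{k=r+1}^M\frac1{\lambda_k}.$$

It is classical that $S_M(\pi)\asymp\omega_{M,0}$ (Ajtai et al., 1984; Bobkov and Ledoux, 2019). The transport thus deletes the retained modes from the sampling error, even when their number is almost $M$.

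The remaining logarithms disappear after a small change to the algorithm. *Delayed BKT* uses the same field $\hat v_t$, but particle $j$ leaves $x_j$ at time $t_0=M^{-2/d}$ instead of time $0$.

**Theorem 4.5 (Optimal rate).** Assume (T). There is a constant $C_2$ with the following property. If $r\ge C_2M(\log M)^{d/2}$, $\varepsilon_0\le M^{-2}$, $v_{\max}\ge M^4$ and $T\ge1$, then delayed BKT satisfies
$$\mathbb E\,W_2(\hat\mu_T,\pi)\le C\big(M^{-1/d}+e^{-\lambda_1T}\big).$$
Every probability measure with at most $M$ atoms and no other mass is at $W_2$ distance at least $cM^{-1/d}$ from $\pi$.

The orders of the sampling terms are as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $S_M(\pi)$ in (1) | $M^{-1/2}$ | $\sqrt{\log M/M}$ | $M^{-1/d}$ |
| BKT with rank $r$ | $(Mr)^{-1/2}$ | $\sqrt{\log(M/r)/M}$ | $M^{-1/d}$ |
| BKT with $r\asymp M/\log M$ | $\sqrt{\log M}/M$ | $\sqrt{\log\log M/M}$ | $M^{-1/d}$ |
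| delayed BKT | $M^{-1}$ | $M^{-1/2}$ | $M^{-1/d}$ |

### 4.3 Test functions and the sliced distance

Let $\|f\|_{H^s}=\|(1+L)^{s/2}f\|$. For a signed measure $\vartheta$, let $\|\vartheta\|_{H^{-s}}$ be the supremum of $\int f\,d\vartheta$ over $\|f\|_{H^s}\le1$.

**Theorem 4.6 (Sobolev test functions).** Assume (T), and let $s\ge1$ and $s>d/2$. For admissible parameters,
$$c\,\frac{r^{1/2-s/d}}{\sqrt M}-C\mathcal B\le\big(\mathbb E\|\hat\mu_T-\pi\|_{H^{-s}}^2\big)^{1/2}\le C\Big(\frac{r^{1/2-s/d}}{\sqrt M}+\frac{r^{1-1/d}\sqrt{\log M}}{M}+\mathcal B\Big).$$

This is a non-asymptotic counterpart of the central limit theorem of XI, uniform in the test function and valid for growing rank.

For angular data, XI use a sliced distance in the embedding $\iota(x)=(\cos x_l,\sin x_l)_{l\le d}$. Let $SW_p^p(\mu,\nu)$ be the average of $W_p^p\big((\theta\cdot\iota)\#\mu,(\theta\cdot\iota)\#\nu\big)$ over all unit vectors $\theta\in\mathbb R^{2d}$. Independent samples have error at least $cM^{-1/2}$ in this distance.

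**Corollary 4.7 (Sliced distance).** Assume (T), with admissible parameters, $r=\lfloor c_0(M/\log M)^{d/(2d-1)}\rfloor$ and $T\ge\lambda_1^{-1}\log M$. In every dimension,
$$\mathbb E\,SW_1(\hat\mu_T,\pi)\le CM^{-1/2}\Big(\frac{\log M}M\Big)^{1/(4d-2)}.$$
For $d\le2$ the same bound holds for $SW_2$.

**Remark 4.8 (Estimated eigenpairs).** Suppose that estimated eigenpairs produce, from the same sample, the ratio $\hat\rho_t+e_t$ in place of $\hat\rho_t$. The upper bounds of Theorem 4.4 and Corollary 4.7 then hold with the additional term
$$C\varepsilon_0^{-1}\,\mathbb E\int_0^T\big(\|\nabla e_t\|_\infty+r^{1/d}\|e_t\|_\infty\big)dt,$$
and one may take $\varepsilon_0=a/2$.

## 5 Concluding remarks

The Wasserstein error of BKT can be bounded without following the separation of trajectories, because its threshold acts as a loss of mass. On the torus, reusing the sample for the coefficients changes the rate of convergence, and a delayed start makes this rate optimal in $W_2$.

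We have not proved a gain over $S_M(\pi)$ on $\mathbb R^d$, or for sources that vanish on an open set. We also do not claim that the exponent in Corollary 4.7 is optimal for $d\ge2$.

## A Preliminary results

We use the inequality of Peyre (2018), valid for probability measures $\mu,\nu$:
$$W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\nu)}:=2\sup\Big\{\int f\,d(\mu-\nu):\int|\nabla f|^2d\nu\le1\Big\}. \tag{3}$$

The function $\mathsf d$ is a metric (Le Cam, 1986). Since $\mathsf f$ is convex and homogeneous of degree one, $\mathsf d^2$ is jointly convex and subadditive, and it does not increase under a common image map. The bound $\mathsf f(w,b)\le\min\{|w-b|,2(\sqrt w-\sqrt b)^2\}$ gives $\mathsf d^2\le\min\{2,2\,\mathrm{KL}\}$ for probability measures.

We have $\partial_w\mathsf f=1-4b^2/(w+b)^2$. With $y=w/(w+b)$, this gives $w(\partial_w\mathsf f)^2=y(3-2y)^2\,\mathsf f$. Hence
$$-3\le\partial_w\mathsf f\le1,\qquad w(\partial_w\mathsf f)^2\le2\mathsf f. \tag{4}$$

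The next lemma uses a truncation of the density, as in Cattiaux and Guillin (2003). See Liu (2019) for closely related inequalities.

**Lemma A.1.** Every probability measure $Q$ on $B$ satisfies $W_2(Q,\pi)\le K\,\mathsf d(Q,\pi)$.

*Proof.* Write $Q=p\pi+Q^s$ with $Q^s$ singular, and let $e=\int(p-3)_+d\pi+Q^s(B)$. Since $\mathsf f(p,1)=p-3+4/(p+1)$, we have $e\le\mathsf d(Q,\pi)^2$.

Let $\tilde Q=(p\wedge3+e)\pi$. Keep $(p\wedge3)\pi$ in place, and couple the rest of $Q$ independently with $e\pi$. This gives
$$W_2^2(Q,\tilde Q)\le e\sup_{x\in B}\int|x-y|^2d\pi(y).$$
By (3) and the Poincaré inequality, $W_2(\tilde Q,\pi)\le2\lambda_1^{-1/2}\|p\wedge3-1\|$. Finally $(p\wedge3-1)^2\le4\mathsf f(p,1)$. ∎

*Proof of Lemma 3.1.* The identity $\beta'(z)/\beta(z)=1/\max\{z,\varepsilon_0\}$ gives $qu=-\nabla q$. Thus $\operatorname{div}_\pi(qu)=Lq$, and the chain rule gives the equation with $\ell=\beta''(\hat\rho)|\nabla\hat\rho|^2\ge0$.

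Let $g=q-\hat\rho$. Then $0\le g\le(\varepsilon_0-\hat\rho)_+$, $|\nabla g|\le|\nabla\hat\rho|$, and
$$(\partial_t+L)g=(\beta'(\hat\rho)-1)R-\ell.$$
Integrate this against compactly supported functions $0\le\psi_n\uparrow1$ with $|\nabla\psi_n|\le1/n$. The term containing $L$ tends to zero, because $\nabla g$ is integrable. Since $g_T\ge0$ and $|\beta'(\hat\rho)-1|\le\mathbf 1_{\{\hat\rho<\varepsilon_0\}}$, the bound on $\ell$ follows. ∎

## B Proof of the global bound and of its corollaries

### B.1 One particle

**Proposition B.1.** For every fixed coefficient vector, $\mathsf d(\hat\Phi\#\mu_0,\pi)\le\mathcal E$.

*Proof.* Let $Y_t$ be the flow of a bounded Lipschitz field that equals $u$ on a neighbourhood of $B$. It is a bi-Lipschitz homeomorphism. Let $J_t$ be its Jacobian relative to $\pi$, so that $\int f(Y_t)J_t\,d\pi=\int f\,d\pi$. Put
$$w_t(x)=(\chi_tq_t)(Y_t(x))\,J_t(x),\qquad G=q(\partial_t\chi+u\cdot\nabla\chi)-\chi\ell.$$
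Then $Y_t\#(w_t\pi)=\chi_tq_t\pi$. By Liouville's formula and Lemma 3.1, for almost every $x$ the function $w_t(x)$ is absolutely continuous in $t$, with
$$\dot w_t=w_t\,(R_t/m_t)(Y_t)+J_t\,G_t(Y_t).$$

Let $\sigma(x)$ be the first time in $[0,T]$ at which $\chi_t(Y_t(x))=0$, and put $\sigma=\infty$ if there is none. On $A=\{\sigma=\infty\}$ the path meets neither the boundary nor the clipping, so $\hat\Phi=Y_T$ on $A$. Define
$$F_t=\mathsf f(w_t,\rho_0)\quad(t<\sigma),\qquad F_t=w_t+\rho_0\quad(t\ge\sigma).$$
Since $w_\sigma=0$ and $\mathsf f(0,\rho_0)=\rho_0$, this function is continuous at $\sigma$, and $F_0=\mathsf f(w_0,\rho_0)$. On both sides of $\sigma$ we have
$$\dot F_t\le\sqrt{2F_tw_t}\;|R_t/m_t|(Y_t)+3J_t|G_t|(Y_t).$$
Before $\sigma$ this follows from (4), and after $\sigma$ from $w_t\le F_t$.

Put $z(t)=\int F_t\,d\pi$. Integrate in $x$ and $t$, and use the Cauchy-Schwarz inequality with $\chi q\le m\mathbf 1_B$. This gives
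$$z(t)\le z(0)+3\int_0^T\!\!\int|G|\,d\pi\,ds+2\int_0^t\sqrt{z(s)}\,\Big(\int_B\frac{R_s^2}{2m_s}d\pi\Big)^{1/2}ds.$$
Differentiating the square root of the right side, we obtain
$$\sqrt{z(T)}\le\Big(z(0)+3\int_0^T\!\!\int|G|\,d\pi\,dt\Big)^{1/2}+\int_0^T\Big(\int_B\frac{R_t^2}{2m_t}d\pi\Big)^{1/2}dt. \tag{5}$$

By Lemma 3.1, the integral of $|G|$ is at most $\mathcal N$ plus the last term of $\Gamma$. By (4) and $0\le q_0-\hat\rho_0^+\le(\varepsilon_0-\hat\rho_0)_+$,
$$z(0)\le\mathsf d(\mu_0,\hat\rho_0^+\pi)^2+\mathcal N+3\int(1-\chi_0)q_0\,d\pi.$$
Splitting both measures according to $A$ and using subadditivity,
$$\mathsf d(\hat\Phi\#\mu_0,q_T\pi)^2\le\int_A\mathsf f(w_T,\rho_0)\,d\pi+\int_{A^c}(w_T+\rho_0)\,d\pi+\int(1-\chi_T)q_T\,d\pi.$$
The first two terms sum to $z(T)$. Together with (5), these bounds show that $\mathsf d(\hat\Phi\#\mu_0,q_T\pi)$ is at most the sum of the last two terms of $\mathcal E$.

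Finally, $\varepsilon_0\le1$ implies $|q_T-1|\le|\hat\rho_T-1|$. Hence $\mathsf d(q_T\pi,\pi)\le\|\hat\rho_T-1\|$. ∎

### B.2 Dependence on the coefficients

In regime (S), let $\hat\varphi=(\hat\varphi_1,\dots,\hat\varphi_r)$ and $\Sigma_j=\sum_{i\le j}\hat\varphi(x_i)$. Let $\mu^{(j)}$ be the conditional law of $x_j$ given $\Sigma_j$. In the other regimes let $\mu^{(j)}=\mu_0$. We define
$$\mathcal I_M=\sum_{j=1}^M\mathbb E\,\mathsf d(\mu^{(j)},\mu_0)^2.$$

**Lemma B.2.** Under (N), $\mathcal I_M\le r\log M+C_0$.

*Proof.* The partial derivatives of $\hat\varphi$ at points of the ball in (N) span $\mathbb R^r$. Otherwise a nontrivial combination of the $\hat\varphi_k$ would be constant there. So the map $(x_1,\dots,x_r)\mapsto\Sigma_r$ is a submersion at some $r$-tuple of points of the ball. Consequently the law of $\Sigma_r$ dominates $p_0\,\mathcal U$, where $p_0>0$ and $\mathcal U$ is the uniform law on a ball of $\mathbb R^r$.

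We apply the classical splitting construction. Extend the sample to an infinite sequence and cut it into blocks of length $r$. Mark each block independently with probability $p_0\,d\mathcal U/d\,\mathrm{Law}(\Sigma_r)$, evaluated at the block's sum. A block is then marked with probability $p_0$, and the sum of a marked block has law $\mathcal U$.

Let $N$ be the last index of the first marked block, so that $\mathbb EN=r/p_0$. Let $\mathcal H=\sigma(N,\Sigma_{N-r})$. Given $\mathcal H$, the sum $U=\Sigma_N-\Sigma_{N-r}$ has law $\mathcal U$, and $x_{N+1},x_{N+2},\dots$ are i.i.d. with law $\mu_0$ and independent of $U$.

Let $H_n$ be the differential entropy of $U+\sum_{i=1}^n\hat\varphi(x_{N+i})$. The mutual information between this sum and $x_{N+n}$ is $H_n-H_{n-1}\ge0$. The entropy $H_0$ is finite, and the Gaussian entropy bound gives $H_M\le\frac r2\log M+C$.

By convexity, conditioning also on $\mathcal H$ can only increase each term of $\mathcal I_M$. On $\{N\ge j\}$ we use $\mathsf d^2\le2$. On $\{N=j-n\}$ with $n\ge1$, the inequality $\mathsf d^2\le2\,\mathrm{KL}$ bounds the conditional expectation of the term by $2(H_n-H_{n-1})$. Summing gives
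$$\mathcal I_M\le2\,\mathbb EN+2(H_M-H_0)\le r\log M+C_0.\qquad∎$$

*Proof of Theorem 4.1.* We use the sequential coupling of Marton (1996), in the order $j=M,\dots,1$. Let $\mathcal F_j$ be generated by $\hat c$, by $x_{j+1},\dots,x_M$, and by the independent auxiliary randomness used at steps $j+1,\dots,M$.

Given $\mathcal F_j$, the map $\hat\Phi$ is fixed and $x_j$ has law $\mu^{(j)}$. Choose $Z_j$ so that $(X_T^j,Z_j)$ is conditionally an optimal coupling of $\hat\Phi\#\mu^{(j)}$ and $\pi$. Then $Z_j$ has law $\pi$ and is independent of $\mathcal F_j$. Since $Z_{j+1},\dots,Z_M$ are $\mathcal F_j$-measurable, the $Z_j$ are i.i.d.

Lemma A.1 and Proposition B.1 give
$$\mathbb E\big[|X_T^j-Z_j|^2\,\big|\,\mathcal F_j\big]^{1/2}\le K\,\mathsf d(\hat\Phi\#\mu^{(j)},\pi)\le K\big(\mathsf d(\mu^{(j)},\mu_0)+\mathcal E\big).$$
Minkowski's inequality yields the second inequality in (2). The first is the triangle inequality through the empirical measure of the $Z_j$. ∎

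### B.3 The corollaries

*Proof of Corollary 4.2.* Here $R=0$ and $\hat\rho_0=\Pi_r\rho_0$. Thus $\|\hat\rho_T-1\|\le e^{-\lambda_1T}\|\rho_0-1\|$, and
$$\mathsf d(\mu_0,\hat\rho_0^+\pi)^2+4\mathcal N\le4\|\rho_0-\hat\rho_0\|_{L^1(\pi)}+4\varepsilon_0\le4\tau_r+4\varepsilon_0.$$
Take $\chi=\min\{1,\operatorname{dist}(\cdot,B^c)\}$. Since $q|u|\le|\nabla\hat\rho|$,
$$\Gamma\le\int_{B'}(q_0+q_T)\,d\pi+\int_0^T\!\!\int_{B'}|\nabla\hat\rho_t|\,d\pi\,dt. \tag{6}$$
We have $\|q_t\|\le1+\|\hat\rho_t-1\|\le2\|\rho_0\|$. The Cauchy-Schwarz inequality with the weight $e^{\lambda_1t}$ gives $\int_0^\infty\|\nabla P_tg\|\,dt\le\lambda_1^{-1/2}\|g\|$ for every $g\in L^2(\pi)$. Applying Cauchy-Schwarz on $B'$ in (6) finishes the proof. ∎

*Proof of Corollary 4.3.* Cramér's inequality states that $|\varphi_k(x)|\le e^{x^2/4}$, and $|c_k|\le C\kappa^{k/2}$ by XI (Proposition D.1). So $e=\hat\rho_0-\rho_0$ satisfies $|e|\le C\kappa^{r/2}e^{x^2/4}$, and $\tau_r\le C\kappa^{r/2}$. Also
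$$\log\rho_0=-\frac{\kappa x^2}{2(1-\kappa)}+O(1+|x|).$$
We have $\mathsf f(\hat\rho_0^+,\rho_0)\le\min\{|e|,e^2/\rho_0\}$ and $(\varepsilon_0-\hat\rho_0)_+\le(|e|-\rho_0/2)_++(\varepsilon_0-\rho_0/2)_+$. Therefore, for $\theta\in[0,1]$ and $\theta'\ge0$,
$$\mathsf d(\mu_0,\hat\rho_0^+\pi)^2+4\mathcal N\le C\int|e|^{1+\theta}\rho_0^{-\theta}d\pi+C\varepsilon_0^{1+\theta'}\int\rho_0^{-\theta'}d\pi.$$
The first integral is $O(\kappa^{r(1+\theta)/2})$ if $\theta<(1-\kappa)/(1+\kappa)$. The second is finite if $\theta'<(1-\kappa)/\kappa$. Taking square roots gives the stated exponents.

It remains to bound $\Gamma$. We have $\rho_t\le C$ and $|\nabla\rho_t|=e^{-t}|P_t\nabla\rho_0|\le Ce^{-t}$. Writing $\hat\rho_t=\rho_t+P_te$ in (6) gives
$$\Gamma\le C\pi(B')+C\tau_r\pi(B')^{1/2}\le C\big(e^{-(b-1)^2/2}+\kappa^r\big).$$
Finally $K\le b+5$. ∎

## C Same-sample coefficients on the torus

We assume (T) throughout. We use Weyl's law $\lambda_k\asymp k^{2/d}$ and the equivalence of $\|\cdot\|_{H^s}$ with the usual Sobolev norm. With the Gagliardo-Nirenberg inequality, they give $\|\nabla^jf\|_\infty\le C_jn^{1/2+j/d}\|f\|$ on the range of $\Pi_n$. By duality,
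$$\sum_{k\le n}|\nabla^j\varphi_k(x)|^2\le C_jn^{1+2j/d},\qquad n\ge1. \tag{7}$$

Put $\alpha_k=\hat c_k-c_k$. Since $a\le\rho_0\le C$, we have $a/M\le\mathbb E\alpha_k^2\le C/M$ for $k\ge1$. We also write
$$h=r^{-1/d},\qquad\eta=\sqrt{r\log M/M},\qquad b_j=1+\eta h^{1-j},\qquad\vartheta=\nu_0-\hat\rho_0\pi.$$
The signed measure $\vartheta$ annihilates $\varphi_0,\dots,\varphi_r$. This is the cancellation observed by XI.

### C.1 Regularity of the random flow

**Lemma C.1.** Fix an integer $N\ge1$. There are $r_0,c_0,C_1$ such that, for admissible parameters, the following statements hold on an event $\mathcal G$ of probability at least $1-M^{-4}$.

1. The safeguards are inactive, $a/2\le\hat\rho_t\le C$, and $\hat\Phi\#(\hat\rho_0\pi)=\hat\rho_T\pi$.
2. For $1\le j\le N$, each of $\int_0^\infty\|\nabla^j\hat v_t\|_\infty dt$, $\|\nabla^j\hat\Phi\|_\infty$ and $\|\nabla^j\hat\Phi^{-1}\|_\infty$ is at most $Cb_j$.

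In particular $\hat\Phi$ is bi-Lipschitz on $\mathcal G$, uniformly in $M$, $r$ and $T$. The constant $c_0$ may be decreased without changing $C$.

*Proof.* Take $c_0\le1/2$. For $n\le r$ let $\zeta_n=\sum_{k=1}^n\alpha_k\varphi_k$. By (7), $n^{-j/d}\nabla^j\zeta_n(x)$ is an average of $M$ centred i.i.d. terms whose size and variance are at most $Cn$. It is also Lipschitz in $x$ with a deterministic constant polynomial in $M$. Bernstein's inequality and a union bound over $n$ and a polynomial net give an event $\mathcal G$ of the stated probability on which
$$\|\nabla^j\zeta_n\|_\infty\le Cn^{1/2+j/d}\sqrt{\log M/M},\qquad n\le r,\quad j\le N+1.$$

Summation by parts gives $P_t\zeta_r=\sum_{n\le r}w_n(t)\zeta_n$, with $w_n\ge0$ and $\sum_{n\ge k}w_n(t)=e^{-\lambda_kt}$. Hence
$$\|\nabla^jP_t\zeta_r\|_\infty\le C\sqrt{\frac{\log M}M}\sum_{k=1}^rk^{j/d-1/2}e^{-\lambda_kt}. \tag{8}$$
This is at most $C\eta h^{-j}$. For $j\ge2$ its integral over $t\ge0$ is at most $C\eta h^{2-j}$.

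Now $\hat\rho_t=P_t\Pi_r\rho_0+P_t\zeta_r$. By Sobolev embedding, $\|P_t\Pi_r\rho_0-1\|_{C^{N+1}}\le Ce^{-\lambda_1t}$, and $\Pi_r\rho_0\to\rho_0$ uniformly. For large $r_0$ and small $c_0$ we get $a/2\le\hat\rho_0\le C$, and the maximum principle extends this to all $t$. Also $|\nabla\log\hat\rho_t|\le C_1/h$ for a suitable $C_1$. So the safeguards are inactive, and $\hat\rho_t\pi$ solves the continuity equation with velocity $\hat v_t$. This proves the first statement.

The Landau-Kolmogorov inequalities $\|\nabla^ig\|_\infty\le C\|g\|_\infty^{1-i/n}\|\nabla^ng\|_\infty^{i/n}$ and the chain rule give $\|\nabla^n\log\hat\rho_t\|_\infty\le C\|\nabla^n\hat\rho_t\|_\infty$. Together with (8), this proves the bound on $\hat v$.

Since $b_1\le2$, Grönwall's inequality bounds the first derivative of the flow at all times. The $j$-th derivative solves the same linear equation with a forcing term. That term is a sum of products of $\nabla^l\hat v_t$, $2\le l\le j$, with $l$ derivatives of the flow whose orders sum to $j$. Because $b_ib_{i'}\le3b_{i+i'-1}$, induction bounds its time integral by $Cb_j$. The inverse map is the flow of the time-reversed field and obeys the same estimates. ∎

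On $\mathcal G$ we have $\|\hat\rho_T-1\|\le Ce^{-\lambda_1T}$. So $\hat\rho_T\pi$ is within $Ce^{-\lambda_1T}$ of $\pi$, both in $W_2$ and in $H^{-s}$. All distances considered are bounded, so $\mathcal G^c$ contributes at most $CM^{-2}$ to each upper bound. This amount is absorbed in the other terms.

### C.2 Proof of Theorem 4.4

By Lemma C.1, $W_2(\hat\mu_T,\hat\rho_T\pi)\asymp W_2(\nu_0,\hat\rho_0\pi)$ on $\mathcal G$. We estimate the latter by heat smoothing and duality, following the approach of Ambrosio et al. (2019). Write $\omega=\omega_{M,r}$. Since $r\le M/2$, we have $\omega^2\ge ct_0$, where $t_0=M^{-2/d}$.

*Upper bound.* Let $\nu'$ be the law at time $t_0$ of the diffusion started from $\nu_0$. The drift is bounded, so $W_2^2(\nu_0,\nu')\le Ct_0$. On $\mathcal G$, inequality (3) and $\hat\rho_0\ge a/2$ give
$$W_2^2(\nu',\hat\rho_0\pi)\le\frac8a\Big[\sum_{k=1}^r\frac{(1-e^{-\lambda_kt_0})^2}{\lambda_k}\hat c_k^2+\sum_{k>r}\frac{e^{-2\lambda_kt_0}}{\lambda_k}\hat c_k^2\Big].$$
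Here $\hat c_k=\int\varphi_k\,d\nu_0$ for all $k$, and $\mathbb E\hat c_k^2\le c_k^2+C/M$. Since $(1-e^{-y})^2\le y$, the first sum has mean at most $Ct_0$. Splitting the second sum at $k=M$ bounds its mean by $C(\tau_r^2+\omega^2+t_0)$. The upper bound follows.

*Lower bound.* For small $c$, any $M$ balls of radius $cM^{-1/d}$ carry at most half of the mass of $\pi$. This proves the last assertion of Theorem 4.5. It also settles $d\ge3$, where $\omega\asymp M^{-1/d}$.

Let $d\le2$, and put
$$f=\sum_{r<k\le M}\frac{\alpha_k}{\lambda_k}\varphi_k,\qquad Z=\|\nabla f\|^2=\sum_{r<k\le M}\frac{\alpha_k^2}{\lambda_k}.$$
Then $\mathbb EZ\ge a\omega^2$ and $\int f\,d\vartheta\ge Z-C\tau_r\sqrt Z$.

The vector $\nabla f(x)$ is the centred sample average of
$$G_x=\sum_{r<k\le M}\lambda_k^{-1}\nabla\varphi_k(x)\,\varphi_k.$$
Applying (7) on the blocks $2^ir<k\le2^{i+1}r$ gives $\|G_x\|^2\le CM\omega^2$. Also $\|G_x\|_\infty^2\le CM\|G_x\|^2$ by (7). Expanding the fourth moment,
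$$\mathbb E|\nabla f(x)|^4\le C\Big(\frac{\|G_x\|^4}{M^2}+\frac{\|G_x\|_\infty^2\|G_x\|^2}{M^3}\Big)\le C\omega^4.$$
Thus $\mathbb EZ^2\le\mathbb E\|\nabla f\|_{L^4(\pi)}^4\le C\omega^4$. By the Paley-Zygmund and Markov inequalities, the event
$$\mathcal G\cap\{Z\ge a\omega^2/2\}\cap\{\|\nabla f\|_{L^4(\pi)}\le C'\omega\}$$
has probability at least $c$, provided $C'$ and $M$ are large. Decreasing $c_0$ ensures that $M$ is large.

Let $f^\sharp(y)=\sup_{x\neq y}|f(x)-f(y)|/|x-y|$. Morrey's inequality bounds $(f^\sharp)^3$ by a multiple of the Hardy-Littlewood maximal function of $|\nabla f|^3$. The maximal inequality in $L^{4/3}$ then gives $\|f^\sharp\|_{L^4}\le C\|\nabla f\|_{L^4}$. Using an optimal coupling and $\hat\rho_0\le C$, we obtain on $\mathcal G$
$$\int f\,d\vartheta\le C\,W_2(\nu_0,\hat\rho_0\pi)\,\|\nabla f\|_{L^4(\pi)}.$$
On the event above, this gives $W_2(\nu_0,\hat\rho_0\pi)\ge c\omega-C\tau_r$. ∎

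### C.3 Proof of Theorem 4.5

We may assume that $M$ is large. Let $p_t$ be the kernel of $P_t$ relative to $\pi$, and let
$$\varrho_t=\frac1M\sum_jp_t(\cdot,x_j)$$
be the untruncated expansion. Let $\Psi_t$, $t\ge t_0$, be the flow of $-\nabla\log\varrho_t$ with $\Psi_{t_0}=\mathrm{id}$. It sends $\varrho_{t_0}\pi$ to $\varrho_t\pi$. Paths and functions are lifted to $\mathbb R^d$.

*Step 1: deterministic bounds.* Let $U=|\nabla V|^2/4-\Delta V/2$. The Feynman-Kac formula gives
$$p_t(x,y)=c\,t^{-d/2}e^{(V(x)+V(y))/2}\sum_{y'}e^{-|x-y'|^2/4t}\,\mathbb E\exp\Big(-\int_0^tU\big(y'+\tfrac st(x-y')+\mathsf b_s\big)ds\Big).$$
Here $y'$ runs over the lifts of $y$, and $\mathsf b$ is a Brownian bridge from $0$ to $0$ for the generator $\Delta$.

For $t\le1$, each integrand becomes log-convex in $x$ after multiplication by $\exp((\frac1{4t}+C)|x|^2)$. Sums and integrals preserve log-convexity. We obtain a bound of the type of Hamilton (1993):
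$$-\nabla^2\log\varrho_t\preceq\Big(\frac1{2t}+C\Big)I,\qquad t\le1. \tag{9}$$
The formula also gives $p_t(x,x)\ge ct^{-d/2}$ for $t\le1$, and $p_1\ge c$.

For $t\ge1$ we therefore have $\varrho_t\ge c$, and (7) gives $\|\varrho_t-1\|_{C^2}\le Ce^{-\lambda_1t}$. So the flow from time $1$ onward has a bounded Lipschitz constant. With (9), $\mathrm{Lip}(\Psi_t)\le C\sqrt{(t\wedge1)/t_0}$.

*Step 2: the noise at scale $\sqrt t$.* For $t_0\le t\le1$ put
$$n_t=\sum_{j=0}^2t^{j/2}|\nabla^j(\varrho_t-\rho_t)|,\qquad n_t^*(y)=\sup_{z\in\mathbb R^d}\frac{n_t(z)}{1+|z-y|/\sqrt t}.$$
By (7), $t^{j/2}\nabla^j(\varrho_t-\rho_t)(z)$ is an average of $M$ centred i.i.d. terms whose size and variance are at most $Ct^{-d/2}$. Since $t^{-d/2}/M=(t_0/t)^{d/2}\le1$, Bernstein's inequality bounds its $p$-th moment by $C_p(t_0/t)^{dp/4}$, for $j\le3$.

For $p>d$, Morrey's inequality gives the same moment bound for the supremum of $n_t$ over any cube of side $\sqrt t$. Summing over a grid of such cubes, with the summable weights $(1+|i|)^{-p}$, $i\in\mathbb Z^d$, gives
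$$\sup_y\mathbb E\,n_t^*(y)^p\le C_p(t_0/t)^{dp/4}. \tag{10}$$

We also have, at every point,
$$-\nabla^2\log\varrho_t\preceq C\Big(1+\frac{\min\{1,n_t\}}t\Big)I. \tag{11}$$
Where $n_t>a/2$, this follows from (9). Elsewhere $\varrho_t\ge a/2$, and both $|\nabla^2\varrho_t|$ and $|\nabla\varrho_t|^2$ are at most $C(1+n_t/t)$.

*Step 3: separation of two paths.* As in Crippa and De Lellis (2008), we evaluate a maximal function along a path whose law is known. Choose an index $J$ uniformly. Let $Y$ be the position at time $t_0$ of a diffusion started at $x_J$. Put
$$Y_t=\Psi_t(Y),\qquad D_t=|\Psi_t(x_J)-Y_t|.$$
All moments of $D_{t_0}/\sqrt{t_0}$ are bounded. Given the sample, $Y_t$ has law $\varrho_t\pi$ on the torus, and $\varrho_t\le C+n_t^*$. Hence (10) also bounds the moments of $n_t^*(Y_t)$.

Define
$$A_t=\Big(1+\frac{D_{t_0}}{\sqrt{t_0}}\Big)n_t^*(Y_t),\qquad\Xi=\int_{t_0}^1\Big(\frac t{t_0}\Big)^{d/8}A_t\,\frac{dt}t.$$
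By Hölder's inequality, $(\mathbb EA_t^p)^{1/p}\le C_p(t_0/t)^{d/4}$. By Minkowski's inequality, every moment of $\Xi$ is bounded uniformly in $M$.

Step 1 gives $D_t/\sqrt t\le CD_{t_0}/\sqrt{t_0}$. Therefore $n_t\le CA_t$ on the segment joining the two paths. By (11),
$$\frac d{dt}\log D_t\le C+\frac Ct\min\{1,A_t\}.$$
Splitting the time integral at $t=t_0(1+\Xi)^{8/d}$, we get
$$\int_{t_0}^1\min\{1,A_t\}\frac{dt}t\le\frac8d\log(1+\Xi)+1.$$
Thus $D_T\le CD_1\le CD_{t_0}(1+\Xi)^C$, and $\mathbb ED_T^2\le Ct_0$.

Given the sample, the pair $(\Psi_T(x_J),Y_T)$ couples $\Psi_T\#\nu_0$ with $\varrho_T\pi$. It follows that
$$\mathbb E\,W_2(\Psi_T\#\nu_0,\pi)\le C\big(M^{-1/d}+e^{-\lambda_1T}\big).$$

*Step 4: truncation and safeguards.* The Jacobian of $\Psi_t$ relative to $\pi$ is at most $Ct_0^{-d/2}=CM$. Also $\varrho_{t_0}(x_j)\ge M^{-1}p_{t_0}(x_j,x_j)\ge c$. Hence $\varrho_t(\Psi_t(x_j))\ge c/M$ for all $t\ge t_0$. By (7), $|\nabla\varrho_t|\le CM^2$. So $\varrho_t\ge c/(2M)$ within distance $M^{-4}$ of this path.

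Choose $C_2$ so that $\lambda_{r+1}t_0\ge40\log M$. By (7),
$$\|\hat\rho_t-\varrho_t\|_{C^1}\le CM^2e^{-\lambda_{r+1}t/2},\qquad t\ge t_0.$$
This quantity and its integral over $t\ge t_0$ are at most $CM^{-18}$. Within distance $M^{-4}$ of the path we therefore have $\hat\rho_t\ge c/(4M)\ge\varepsilon_0$ and $|u_t|\le CM^3\le v_{\max}$. There the safeguards are inactive, and
$$|\hat v_t+\nabla\log\varrho_t|\le CM^4\|\hat\rho_t-\varrho_t\|_{C^1}.$$
Apply Grönwall's inequality with the bounds of Step 1, whose total amplification is at most $Ct_0^{-1/2}\le CM$. As long as particle $j$ is within $M^{-4}$ of $\Psi_t(x_j)$, it is within $CM^{-13}$ of it. By continuity this holds up to time $T$, and Step 3 gives the theorem. ∎

### C.4 Proof of Theorem 4.6 and its consequences

*Proof of Theorem 4.6.* Fix an integer $N>s$, write $Q=I-\Pi_r$, and work on $\mathcal G$. For smooth $f$,
$$\int f\,d(\hat\mu_T-\hat\rho_T\pi)=\int Q(f\circ\hat\Phi)\,d\vartheta. \tag{12}$$
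The chain rule, Lemma C.1 and $b_ib_{i'}\le3b_{i+i'-1}$ give
$$\|f\circ\hat\Phi\|_{H^N}\le C\sum_{l=1}^Nb_{N-l+1}\|f\|_{H^l}\le C\big(\|f\|_{H^N}+\eta h^{1-N}\|f\|_{H^1}\big). \tag{13}$$
The second inequality uses $h^l\|f\|_{H^l}\le h\|f\|_{H^1}+h^N\|f\|_{H^N}$.

By (13), composition with $\hat\Phi$ is bounded for the norm $\|(1+h^2L)^{N/2}f\|$, uniformly in $h$. It is also bounded on $L^2(\pi)$. By interpolation it is bounded for $\|(1+h^2L)^{s/2}f\|$. Since $\lambda_{r+1}\asymp h^{-2}$, it follows that
$$\|f\circ\hat\Phi\|_{H^s}\le C\|f\|_{H^s}\qquad\text{if }f=Qf. \tag{14}$$
The same holds for $\hat\Phi^{-1}$. If instead $f=\Pi_rf$, then (13) gives
$$\|Q(f\circ\hat\Phi)\|_{H^s}\le Ch^{N-s}\|f\circ\hat\Phi\|_{H^N}\le C(1+\eta h^{1-s})\|f\|_{H^s}.$$
Therefore
$$c\,\|\vartheta\|_{H^{-s}}\le\|\hat\mu_T-\hat\rho_T\pi\|_{H^{-s}}\le C(1+\eta h^{1-s})\|\vartheta\|_{H^{-s}}. \tag{15}$$
The upper bound follows from (12) by splitting $f$. For the lower bound, note that $\|\vartheta\|_{H^{-s}}$ is a supremum over $f=Qf$, and apply (14) for $\hat\Phi^{-1}$.

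Finally,
$$\mathbb E\|\vartheta\|_{H^{-s}}^2=\sum_{k>r}(1+\lambda_k)^{-s}(c_k^2+\mathbb E\alpha_k^2)$$
lies between $ch^{2s}r/M$ and $Ch^{2s}(r/M+\tau_r^2)$. By (7), $\|\vartheta\|_{H^{-s}}^2\le Ch^{2s}r$ for every sample. So restricting the expectation to $\mathcal G$ preserves the lower bound up to a constant. Inserting these estimates in (15) proves the theorem. ∎

*Proof of Corollary 4.7.* Let $s=(d+1)/2$, $D=2d$ and $\sigma=\hat\mu_T-\pi$. Let $F_\theta$ be the distribution function of the signed measure $(\theta\cdot\iota)\#\sigma$. Plancherel's theorem and polar coordinates give
$$\int\!\!\int F_\theta(z)^2dz\,d\theta=c\int_{\mathbb R^D}|\xi|^{-D-1}\big|\widehat{\iota\#\sigma}(\xi)\big|^2d\xi\le C\|\sigma\|_{H^{-s}}^2. \tag{16}$$
On $|\xi|\le1$, the inequality holds because $\sigma$ has zero mass, so that $|\widehat{\iota\#\sigma}(\xi)|\le C|\xi|\,\|\sigma\|_{H^{-s}}$. On $|\xi|\ge1$, it is the dual of the trace theorem $H^{(D+1)/2}(\mathbb R^D)\to H^{s}(\iota(\mathbb T^d))$.

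On the line, the $W_1$ distance is $\int|F_\theta|$, and $F_\theta$ has bounded support. So (16) gives $SW_1(\hat\mu_T,\pi)\le C\|\sigma\|_{H^{-s}}$.

For $d\le2$, the density of $(\theta\cdot\iota)\#\pi$ is at least $c$ on the range of $\theta\cdot\iota$. It suffices to check this for the uniform law. For $d=1$ the projected law is an arcsine law. For $d=2$ and almost every $\theta$, its density at $z$ is a constant times
$$\int_{y_-}^{y_+}\big[(a_1^2-y^2)(a_2^2-(z-y)^2)\big]^{-1/2}dy,\qquad a_1^2+a_2^2=1,$$
where $(y_-,y_+)$ is the interval on which both brackets are positive. Two of the four linear factors are $y-y_-$ and $y_+-y$, and the other two are at most $2$. The integral is thus bounded below by an absolute constant. Then (3) bounds the projected $W_2^2$ by $C\int F_\theta^2$, and so $SW_2(\hat\mu_T,\pi)\le C\|\sigma\|_{H^{-s}}$.

The stated rank balances the first two terms in Theorem 4.6, and $\mathcal B\le C/M$. ∎

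*Proof of Remark 4.8.* On $\mathcal G$ we have $|u_t|\le C_1r^{1/d}$. Clipping is 1-Lipschitz, so the two fields differ by at most $\varepsilon_0^{-1}(|\nabla e_t|+|u_t|\,|e_t|)$. By Lemma C.1, $\int_0^\infty\|\nabla\hat v_t\|_\infty dt\le C$. Grönwall's inequality then bounds the displacement of every particle by $C$ times the time integral of the supremum of this difference. Pairing equal indices gives the claim. ∎
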